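# Exactly Gaussian High-Temperature Phases of Local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the eigenvalue density of a large system is a Gaussian, its inverse temperature is proportional to its energy. Helbig, Hofmann, Thomale, and Greiter use this relation in their theory of eigenstate thermalization and support it with a central limit theorem, which only reaches infinite temperature. Here, we ask whether a lattice Hamiltonian with finite local dimension and bounded couplings of finite range can be Gaussian, to leading exponential order in the volume, on an interval of energy densities around the center of its spectrum. For periodic couplings, and for independent, identically distributed couplings with finitely many values, the answer is no in every dimension. The obstruction is a congruence between energy cumulants. For general stationary ergodic disorder, the answer is yes in two dimensions. In fact, every real analytic function with $f(0)=0$ and $f''(0)>0$ is, near infinite temperature, the reduced free energy of a disordered classical nearest-neighbor model on the square lattice. The number of states per site does not depend on $f$.

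## 1. Introduction

Suppose we are handed a large lattice system whose energy eigenvalues have mean zero and variance $1/\alpha$, and are asked for the temperature of an eigenstate with energy $\lambda$. If the eigenvalue density is a Gaussian, its logarithmic derivative gives
$$\beta=-\alpha\lambda. \tag{1}$$
Helbig, Hofmann, Thomale, and Greiter [1] use (1) to fix the temperature in their theory of eigenstate thermalization. They regard the Gaussian form as a consistency requirement, and support it with the central limit theorem of Hartmann, Mahler, and Hess [2] (see also [3]).

That theorem concerns energies of order $\sqrt V$, where $V$ is the volume. Since $\alpha\propto1/V$, a nonzero $\beta$ requires an energy of order $V$, and the Gaussian approximation is known to fail at low temperatures [4]. It can nevertheless be exact in an entire high-temperature phase. This happens in the random energy model [5] and the Sherrington–Kirkpatrick model [6], in which every spin interacts with every other. Can it happen for a local Hamiltonian?

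To make the question precise, we place a $q$-dimensional Hilbert space on each site of $\mathbb Z^D$. A *bounded local model* is a stationary ergodic random field of Hermitian operators $h_x$, where $h_x$ acts on the sites $x+\{0,\dots,r\}^D$ and $\|h_x\|\le J$. Periodic Hamiltonians are included by giving them a uniformly random shift. Let $H_B$ be the sum of the terms inside a box $B$, and let tr be the trace normalized to $\operatorname{tr}1=1$. The reduced free energy
$$\phi(\beta)=\lim_{|B|\to\infty}\frac1{|B|}\ln\operatorname{tr}e^{-\beta H_B}$$
exists along cubes, almost surely and in mean, and is not random.

We use the standard high-temperature bound [7]: for any sum $H$ of such terms at $V$ distinct sites,
$$\ln\operatorname{tr}e^{-\beta H}\ \text{ is analytic and bounded by }CV\text{ for }|\beta|<\beta_*, \tag{2}$$
where $C$ and $\beta_*>0$ depend only on $D,r,q,J$. Near $\beta=0$ we therefore have
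$$\phi(\beta)=\sum_{n\ge1}\kappa_n\frac{(-\beta)^n}{n!},$$
where $\kappa_n$ is the $n$th cumulant of the eigenvalue distribution per site.

Assume $\kappa_2>0$, and shift the energy such that $\kappa_1=0$. For small $|\varepsilon|$, the Gärtner–Ellis theorem [8] shows that the fraction of eigenvalues in the tail beyond $\varepsilon V$ is $e^{Vs(\varepsilon)+o(V)}$, where $s(\varepsilon)=\inf_\beta[\beta\varepsilon+\phi(\beta)]$. Relation (1) reads $s'(\varepsilon)=-\varepsilon/\kappa_2$. It holds on an interval around $\varepsilon=0$ if and only if
$$\kappa_n=0\quad\text{for all }n\ge3. \tag{3}$$
We call a model *Gaussian* if $\kappa_2>0$ and (3) holds.

We call a model *arithmetic* if $h_x$ takes finitely many values and the probabilities of all finite patterns lie in one finitely generated subring of $\mathbb R$. This covers all periodic Hamiltonians, with arbitrary complex matrix elements. It also covers independent, identically distributed couplings with finitely many values, as in the $\pm J$ spin glass, and Fibonacci-modulated couplings.

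We find:

**Theorem 1.** *For an arithmetic bounded local model with $\kappa_2>0$, quantum or classical and in any dimension, neither $\phi$ nor any of its derivatives is an algebraic function of $\beta$ near $\beta=0$. In particular, infinitely many $\kappa_n$ are nonzero, and the model is not Gaussian.*

**Theorem 2.** *There is an integer $q$ with the following property. Let $f$ be real analytic near $0$, with $f(0)=0$ and $f''(0)>0$. Then there is a classical bounded local model on $\mathbb Z^2$, with $q$ states per site and only on-site and nearest-neighbor terms, such that $\phi=f$ on an interval around $\beta=0$. In particular, Gaussian models exist.*

The interval and the bound on the couplings in Theorem 2 depend on $f$. Together with (2), the theorem classifies the cumulant sequences of bounded local models on $\mathbb Z^2$. A real sequence with $\kappa_2>0$ occurs if and only if $|\kappa_n|\le C^nn!$ for some $C$.

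The closest realization result known to us is due to Kucherenko and Quas [9]. They realize prescribed convex functions as pressures of continuous one-dimensional potentials. These potentials have infinite range, and $\beta$ is kept away from zero. For Hölder potentials, Ma and Pollicott [10] study constraints on the derivatives of the pressure and fits to finite order. Theorem 2 prescribes all orders at $\beta=0$ with nearest-neighbor terms, at the price of disorder and a second dimension.

Arithmetic obstructions have recently been found for the three-dimensional Ising model, whose series in $\tanh\beta J$ has rational coefficients [11]. Theorem 1 concerns the variable $\beta$, and requires neither commuting terms nor rational couplings.

We prove Theorem 1 in Sec. 2. In Sec. 3, we express cumulants through complex zeros of partition functions, and in Sec. 4, we use these zeros to prove Theorem 2. The two explicit constructions we need are given in the appendices.

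## 2. An arithmetic consistency requirement

Let $\mathcal R\subset\mathbb C$ be a ring containing $1/q$, and let $a\mapsto\bar a$ be a homomorphism from $\mathcal R$ onto the prime field $\mathbb F_p$. (In this section, the bar has no other meaning.) Consider a matrix $X$ over $\mathcal R$ whose dimension is a power of $q$. With $M_k=\operatorname{tr}X^k$, its cumulants are
$$\kappa_n(X)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}M_{|I|}, \tag{4}$$
where $\pi$ runs over the partitions of $\{1,\dots,n\}$. We first show that
$$\overline{\kappa_{2p}(X)}=\overline{\kappa_2(X)}. \tag{5}$$

Subtracting $M_1$ from $X$ changes neither side, so we may assume $M_1=0$. The classical identity $\operatorname{Tr}Y^p=(\operatorname{Tr}Y)^p=\operatorname{Tr}Y$ for matrices over $\mathbb F_p$ gives $\bar M_p=0$ and $\bar M_{2p}=\bar M_2$.

Now let $\mathbb Z/p\times\mathbb Z/p$ rotate the two halves of $\{1,\dots,2p\}$ independently. The summand in (4) is constant on orbits, so only invariant partitions contribute modulo $p$. If a block of an invariant partition meets both halves, each rotation fixes one of its elements and hence preserves the block. That block is then the whole set. Otherwise, each half is either one block or a union of singletons, and the term vanishes because $\bar M_p=\bar M_1=0$. Only $\bar M_{2p}=\bar M_2$ remains, which proves (5).

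To pass to infinite volume, we use the finite lattice method [12]. The cumulant $\kappa_n(\sum_xt_xh_x)$ is a polynomial of degree $n$ in the $t_x$. Cumulants are additive for operators on disjoint sets of sites, so only monomials with connected support occur. These fall into finitely many translation classes. Each class fits into a box with sufficiently large sides $L_1,\dots,L_D$ in $\prod_i(L_i-w_i)$ ways, where the integers $w_i$ depend on the class.

By stationarity, $\mathbb E\,\kappa_n(H_B)$ is hence of degree at most one in each $L_i$, and the coefficient of $L_1\cdots L_D$ is $\kappa_n$. For all large $L$,
$$\kappa_n=\sum_{\eta\in\{0,1\}^D}(-1)^{D-\sum_i\eta_i}\ \mathbb E\,\kappa_n\bigl(H_{B(L+\eta_1,\dots,L+\eta_D)}\bigr).$$
In an arithmetic model, each expectation is a finite sum over patterns. If $\mathcal R$ contains the matrix elements of the $h_x$ and the pattern probabilities, then all $\kappa_n$ lie in $\mathcal R$. Taking the same $L$ for $n=2$ and $n=2p$, we obtain
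$$\bar\kappa_{2p}=\bar\kappa_2. \tag{6}$$
For example, the square lattice Ising model with unit coupling has $\kappa_2=2$ and $\kappa_6=512$, which agree modulo $3$.

*Proof of Theorem 1.* Suppose that $y=\phi^{(k)}=\sum_ny_n\beta^n$ is algebraic. Eisenstein's argument shows that the $y_n$ lie in a finitely generated ring. Indeed, take a nonzero polynomial $P(\beta,Y)$ of minimal degree in $Y$ with $P(\beta,y)=0$. Then $\partial_YP(\beta,y)=c\beta^j+O(\beta^{j+1})$ for some $j$ and some $c\ne0$. For $n>j$, Taylor expansion gives
$$P\Bigl(\beta,\sum_{i<n}y_i\beta^i\Bigr)=-c\,y_n\beta^{n+j}+O(\beta^{n+j+1}).$$
By induction, every $y_n$ lies in the ring generated by $1/c$, $y_0,\dots,y_j$, and the coefficients of $P$.

We adjoin $1/q$, $1/\kappa_2$, the matrix elements of the $h_x$, and generators for the pattern probabilities. The resulting ring $\mathcal R$ is finitely generated. By the Nullstellensatz, it has a homomorphism into a number field. The image lies in $\mathbb Z[\theta,1/N]$ for some algebraic integer $\theta$ and positive integer $N$. The minimal polynomial of $\theta$, like every nonconstant integer polynomial, has a root modulo infinitely many primes. Thus $\mathcal R$ maps onto $\mathbb F_p$ for some $p\ge k$.

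Since $\kappa_2$ is a unit, $\bar\kappa_2\ne0$. But $\kappa_{2p}=(2p-k)!\,y_{2p-k}$ lies in $p\mathcal R$, so $\bar\kappa_{2p}=0$. This contradicts (6). ∎

## 3. Fisher zeros of finite clusters

A *cluster* $G$ of side $\ell=\ell(G)$ is a classical Hamiltonian
$$H_G(\sigma)=\sum_xU_x(\sigma_x)+\sum_{\langle xy\rangle}U_{xy}(\sigma_x,\sigma_y)$$
on an $\ell\times\ell$ square. We write $\mathcal C(q,J)$ for the set of clusters of all sizes with $q$ states per site and $|U_x|,|U_{xy}|\le J$. From now on, $q$ is a power of two. Adding idle bits does not change a normalized trace, so we regard $\mathcal C(q,J)$ as increasing in both arguments.

Let
$$Z_G(\beta)=\operatorname{tr}e^{-\beta H_G},\qquad \psi_G=\ln Z_G=\sum_n\psi_{G,n}\beta^n.$$
The zeros of $Z_G$, known as Fisher zeros [13], are nonreal and come in conjugate pairs. We count them with multiplicity. Since $|Z_G(\beta)|\le e^{3J\ell^2|\beta|}$, Jensen's formula bounds their number in $|z|\le t$ by $3eJ\ell^2t$. This bound and Hadamard's factorization give
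$$\sum_{|z|>1}|z|^{-3}\le13J\ell^2,\qquad \psi_{G,n}=-\frac1n\sum_zz^{-n}\quad(n\ge2). \tag{7}$$

We will build models from decoupled clusters. What could prevent a mixture of clusters from having a given free energy is a linear inequality between Taylor coefficients. We therefore consider functionals
$$\Lambda\Bigl(\sum_nF_n\beta^n\Bigr)=\sum_{n=3}^Nc_nF_n,\qquad c_n\in\mathbb R, \tag{8}$$
with arbitrary finite $N$. To each we associate the function $g(z)=-\sum_nc_nz^{-n}/n$. By (7),
$$\Lambda\psi_G=\sum_zg(z)=2\sum_{\operatorname{Im}z>0}\operatorname{Re}g(z). \tag{9}$$
With $\|g\|_\rho=\max_{|z|=\rho}|g(z)|$, the maximum principle and Cauchy's estimate yield
$$|g(z)|\le\|g\|_\rho\,(\rho/|z|)^3\ \text{ for }|z|\ge\rho,\qquad |c_n|\le n\rho^n\|g\|_\rho. \tag{10}$$

To extract information from (9), we need clusters for which a single zero dominates the sum. We place this zero near the boundary of the open square
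$$\Omega=\{z:|\operatorname{Re}z|+|\operatorname{Im}z|<1\}.$$

**Lemma 3.** *There are constants $q_0$, $J_0\ge1$, $C_0$, and $R\in(1,2)$ with the following property. Let $z_0\in\partial\Omega$ with $b=\operatorname{Im}z_0>0$, and let $|z-z_0|\le b/100$. Then some $G\in\mathcal C(q_0,J_0)$ with $\ell\le C_0/b$ has a simple zero at $z$. Its other zeros $z_\nu$ with $\operatorname{Im}z_\nu>0$ and $|z_\nu|\le R$ satisfy*
$$|z_\nu-z_0-it_\nu|\le\frac{t_\nu}{10},\qquad t_\nu\ge\frac b2,\qquad\sum_\nu\Bigl(\frac b{t_\nu}\Bigr)^3\le C_0 \tag{11}$$
*for suitable real numbers $t_\nu$.*

In words, the other zeros lie almost vertically above the first and keep their distance from it. Appendix A treats $b\ge b_0$, for any fixed $b_0>0$, with single sites. Appendix B treats small $b$ with nearly critical Ising clusters. This is the only place where we need the second dimension.

For the weight $\omega(z)=z^2-1$, (11) implies
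$$z_\nu\notin\Omega,\qquad|\omega(z_\nu)|\ge\Bigl(1+\frac{t_\nu}{6b}\Bigr)|\omega(z_0)|. \tag{12}$$
To see this, assume by symmetry that $z_0=1-b+ib$, and write $t=t_\nu$. The first claim follows from $\operatorname{Re}z_\nu+\operatorname{Im}z_\nu\ge1+t-\sqrt2\,t/10>1$. Projection onto the direction of $z_0-1$ gives
$$|z_\nu-1|\ge\sqrt2\,b+\frac t{\sqrt2}-\frac t{10}\ge\Bigl(1+0.42\,\frac tb\Bigr)|z_0-1|.$$
Since $|z_0+it+1|\ge\max(t,|z_0+1|)$, we also have $|z_\nu+1|\ge0.9\,|z_0+1|$. Multiplying the two bounds and using $t/b\ge1/2$ gives (12).

## 4. Construction of the models

We call a functional (8) *admissible* for $\mathcal C(q,J)$ if
$$\Lambda\psi_G\ge-\ell(G)^3\quad\text{for all }G\in\mathcal C(q,J).$$
We will bound all admissible functionals uniformly in their degree $N$, and then obtain the models by duality.

Fix an integer $m>800$ with $216\,C_0(13/12)^{3-m}\le1/2$. By (11) and (12), the clusters of Lemma 3 satisfy
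$$\sum_\nu\Bigl|\frac{\omega(z_0)}{\omega(z_\nu)}\Bigr|^m\le\frac12. \tag{13}$$

**Lemma 4.** *There is a constant $C_1$ such that every functional admissible for $\mathcal C(q_0,J_0)$ satisfies*
$$|g(z)\,\omega(z)^m|\le C_1(1+\|g\|_R)\quad\text{on }\mathcal A=\{|z|\le R\}\setminus\Omega.$$

*Proof.* We use the observation, familiar from Jack's lemma [14], that an analytic function varies rapidly at a weighted maximum of its modulus.

We may assume $g\ne0$. The maximum of $|g\omega^m|$ on $\mathcal A$ is attained at a boundary point $z_0$. If $|z_0|=R$, it is at most $5^m\|g\|_R$. Otherwise, $z_0\in\partial\Omega\setminus\{\pm1\}$, and by conjugation symmetry we may take $b=\operatorname{Im}z_0>0$.

The points $z_0+it$ lie in $\mathcal A$ for small $t\ge0$, so the derivative of $\ln|g\omega^m|$ in this direction is not positive. Hence
$$\Bigl|\frac{g'(z_0)}{g(z_0)}\Bigr|\ge m\Bigl(\frac b{|z_0-1|^2}+\frac b{|z_0+1|^2}\Bigr)\ge\frac m{2b}>\frac{400}b. \tag{14}$$

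An analytic function $h$ with $\operatorname{Re}h\ge0$ on a disc of radius $\rho$ around $z_0$ obeys Carathéodory's inequality $|h'(z_0)|\le2\operatorname{Re}h(z_0)/\rho$. For $h=g+|g(z_0)|$ and $\rho=b/100$, this would contradict (14). There is therefore a point $z$ with
$$|z-z_0|\le b/100,\qquad\operatorname{Re}g(z)<-|g(z_0)|.$$

We take the cluster of Lemma 3 with a zero at $z$, and split the sum (9) into three parts. The zero $z$ and its conjugate contribute less than $-2|g(z_0)|$. The zeros $z_\nu$ lie in $\mathcal A$, so by maximality of $z_0$ and (13), they and their conjugates contribute at most $|g(z_0)|$. The zeros of modulus greater than $R$ contribute at most $13J_0\ell^2R^3\|g\|_R$, by (7) and (10). Admissibility now gives
$$|g(z_0)|\le\ell^3+13J_0\ell^2R^3\|g\|_R\le Cb^{-3}(1+\|g\|_R).$$
Since $|\omega(z_0)|\le3b$ and $b\le1$, multiplication by $|\omega(z_0)|^m$ proves the claim. ∎

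**Lemma 5.** *There are constants $q_1\ge q_0$ and $C_2$ such that every functional admissible for $\mathcal C(q_1,J_0)$ satisfies $\|g\|_R\le C_2$.*

*Proof.* Otherwise, there is for each $j\ge1$ a functional admissible for $\mathcal C(2^jq_0,J_0)$ with $\|g_j\|_R\ge j$. Fix $\rho\in(1,R)$. By Lemma 4 and (10), the functions $g_j/\|g_j\|_R$ are bounded by $C|z|^{-3}$ for $|z|\ge\rho$, uniformly in $j$. A subsequence converges locally uniformly on $|z|>\rho$ to a function $g_\infty$. The limit obeys the same bound and has $\|g_\infty\|_R=1$.

Consider a single site with $Z(\beta)=1-y+ye^{\pi\beta/b}$, where $b\ge\pi$ and $y\in(0,1)$ is a dyadic rational. It belongs to $\mathcal C(2^jq_0,J_0)$ for all large $j$. Its zeros are $a+i(2k+1)b$, where $k\in\mathbb Z$ and $a=(b/\pi)\ln[(1-y)/y]$. Admissibility and dominated convergence give
$$\Sigma(a,b)\equiv\sum_{k\in\mathbb Z}g_\infty\bigl(a+i(2k+1)b\bigr)\ge0.$$
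These values of $a$ are dense, so the inequality holds for all real $a$.

We now integrate over $a$. The bound $C|z|^{-3}$ allows us to integrate term by term, and each integral vanishes when we close the contour away from the real axis. Since $\Sigma$ is continuous and nonnegative, it vanishes identically.

Write $g_\infty(z)=cz^{-n}+O(z^{-n-1})$ with $c\ne0$ and $n\ge3$. For every real $a$,
$$0=\lim_{t\to\infty}t^n\,\Sigma(ta,t\pi)=c\sum_{k\in\mathbb Z}\bigl(a+i(2k+1)\pi\bigr)^{-n}.$$
The right-hand side is a meromorphic function of $a$ with poles, and cannot vanish on the whole real axis. This is a contradiction. ∎

For a finite positive measure $\mu$ on $\mathcal C(q,J)$, we define
$$\Phi_\mu(\beta)=\int\frac{\psi_G(\beta)}{\ell(G)^2}\,d\mu(G).$$
By (2), $\Phi_\mu$ is analytic near zero, and we may integrate the Taylor series term by term.

**Lemma 6.** *Let $F=\sum_{n\ge3}F_n\beta^n$ have real coefficients and $\|F\|\equiv\sum_nn2^n|F_n|<\infty$. There is a positive measure $\mu$ on $\mathcal C(q_1,J_0)$, of mass at most $C_2\|F\|$, such that near zero*
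$$\Phi_\mu(\beta)=F(\beta)+a_1\beta+a_2\beta^2,\qquad0\le a_2\le C_3\|F\|.$$
*Here $a_1$ is real, and $C_3$ does not depend on $F$.*

*Proof.* By homogeneity, we may assume $\|F\|=1/C_2$. The clusters of a given side form a compact set. Adding one point at $\ell=\infty$ hence turns $\mathcal C(q_1,J_0)$ into a compact metrizable space. Define
$$\mathbf v(G)=\ell^{-3}(\psi_{G,n})_{n\ge3},\qquad\mathbf v(\infty)=0.$$
By (2), $\psi_{G,n}=O(\ell^2)$ for each $n$, so $\mathbf v$ is continuous in the product topology. The averages of $\mathbf v$ over probability measures therefore form a compact convex set $Q$ containing $0$.

Suppose that $(F_n)\notin Q$. The continuous linear functionals in the product topology are those of the form (8). The Hahn–Banach theorem thus provides such a functional with $\Lambda\ge-1$ on $Q$ and $\Lambda F<-1$. It is admissible, so Lemma 5 and (10) give
$$|\Lambda F|\le C_2\sum_nnR^n|F_n|\le1,$$
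a contradiction.

Hence $(F_n)=\int\mathbf v\,d\nu$ for a probability measure $\nu$, and we take $d\mu=\ell^{-1}d\nu$ on the finite clusters. The bound on $a_2$ follows because $\psi_{G,2}$ is half a variance and is $O(\ell^2)$. ∎

*Proof of Theorem 2.* We take $q=q_1$. We first construct a Gaussian mixture. Apply Lemma 6 to $\beta^3$ and to $-\beta^3$, and let $\mu_0$ be the sum of the two measures. Then
$$\Phi_{\mu_0}(\beta)=\gamma_1\beta+\gamma_2\beta^2.$$
Here $\gamma_2>0$. Otherwise, $\mu_0$-almost every cluster would have a constant Hamiltonian, and neither measure could produce a cubic term.

Next, let $F$ be the part of $f$ of order three and higher. As $t\to0^+$, the series $F(t\beta)$ has norm $O(t^3)$. We apply Lemma 6 to it, and then divide all energies by $t$. This gives a measure $\mu_1$ of mass $O(t^3)$ with
$$\Phi_{\mu_1}(\beta)=F(\beta)+a_1'\beta+a_2'\beta^2,\qquad 0\le a_2'=O(t).$$
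Fix $t$ so small that the mass is below $1/2$ and $d\equiv f''(0)/2-a_2'>0$.

To supply the missing term $d\beta^2$, we multiply all energies in $\mu_0$ by $T$, and the measure itself by $d/(\gamma_2T^2)$. For large $T$, the mass of the result is also below $1/2$. We add it to $\mu_1$, and give the remaining mass to the single site with zero Hamiltonian. Finally, we add a common constant to all on-site energies to adjust the linear term. We have obtained a probability measure $\mu$ on $\mathcal C(q_1,J)$, for some finite $J$, with $\Phi_\mu=f$ near zero.

It remains to arrange the clusters in the plane. Let $p_\ell$ be the probability of side $\ell$ under $\mu$. We divide $\mathbb Z^2$ into horizontal strips by a stationary renewal process whose heights have probabilities proportional to $p_\ell/\ell$. The mean height is finite, and the strip containing a given site has height $\ell$ with probability $p_\ell$.

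Independently in each strip, we cut the strip into squares with a uniformly random offset. We fill the squares with independent clusters drawn from $\mu$ conditioned on their side, and set all bonds between different squares to zero. The resulting field is stationary. It is ergodic already under vertical translations, being a tower over an independent, identically distributed sequence of strips. The cluster $G_x$ containing a given site $x$ has law $\mu$.

For a square $B$ of side $L$ and real $\beta$,
$$\Bigl|\ln\operatorname{tr}e^{-\beta H_B}-\sum_{x\in B}\frac{\psi_{G_x}(\beta)}{\ell(G_x)^2}\Bigr|\le6J|\beta|\,N_B,$$
where $N_B$ counts the sites of $B$ whose cluster is not contained in the interior of $B$. For every $k$,
$$\mathbb E\,N_B\le4kL+L^2\sum_{\ell>k}p_\ell.$$
We take expectations, divide by $L^2$, and let first $L$ and then $k$ tend to infinity. This gives $\phi=\Phi_\mu$. ∎

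## 5. Applicability of the results

Theorem 2 extends to every $D\ge2$ by stacking independent planes. Since $q$ is a power of two, we may also replace each site by a block of spins $\tfrac12$, with multi-spin interactions of finite range.

It also follows that every bounded local model on $\mathbb Z^2$ can be made Gaussian by adding a decoupled classical layer. If the model, which may be quantum and nonintegrable, has free energy $\phi_0$, we take a layer with $f=c\beta^2-\phi_0$ and $c>\phi_0''(0)/2$.

A Gaussian model must have a phase transition. Indeed, $|\phi(\beta)|\le J|\beta|$, so $\phi$ cannot be quadratic near zero and analytic for all $\beta>0$. Ruelle [15] showed that the top Lyapunov exponent of a stationary product of strictly positive matrices, depending continuously on a point of a compact base, is real analytic in these matrices. Applied to transfer matrices, this excludes Gaussian classical chains. Dimension two is therefore minimal for classical bounded local models.

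The bath simulated in [1] has the form $\sum_aJ_aP_a$, with distinct Pauli strings $P_a$ and independent centered Gaussian couplings $J_a$. Its couplings are unbounded, so neither theorem applies, but a direct calculation gives
$$\mathbb E\,\kappa_4(H)=-2\sum_a\mathbb EJ_a^4-4\sum_{\substack{a<b\\P_aP_b=-P_bP_a}}\mathbb EJ_a^2\ \mathbb EJ_b^2,$$
which is negative and extensive. Theorem 2 shows that no such sign argument can work for bounded local models in general.

Our results do not contradict the eigenstate thermalization hypothesis. To leading order in the volume, the microcanonical relation $\beta=s'(\varepsilon)$ and the canonical relation $\varepsilon=-\phi'(\beta)$ agree near $\beta=0$ for every bounded local model with $\kappa_2>0$, by Legendre duality. What Theorem 1 rules out for periodic systems is the linear form (1).

The models of Theorem 2 consist of decoupled classical clusters and do not thermalize. The proof gives no explicit value of $q$, and the disorder is correlated. We do not know whether a Gaussian model exists with independent, continuously distributed local terms, or with thermalizing dynamics.

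## Appendix A: Placing a zero away from the real axis

Fix $b_0>0$. We prove Lemma 3 for $b\ge b_0$, with $\ell=1$ and any $R<2$. The points $z$ in question form a compact subset of the upper half-plane. It therefore suffices to treat a neighborhood of each such point $z_*$, with $q_0$ and $J_0$ depending on $z_*$, and then pass to a finite cover.

We use a single site with
$$Z(\beta)=(1-y)\cosh\delta\beta+ye^{E\beta},$$
which can be realized with finitely many bits whenever $y\in(0,1)$ is dyadic. With $\xi=\ln[y/(1-y)]$ and small real $\delta$, we have $Z(z)=0$ if
$$\xi+Ez=i\pi+\ln\cosh\delta z.$$
Since $z$ is not real, this equation determines real continuous functions $\xi(z,\delta)$ and $E(z,\delta)$. The identity $z^2=-|z|^2+2z\operatorname{Re}z$ gives
$$\xi(z,\delta)=\xi(z,0)-\tfrac12\delta^2|z|^2+O(\delta^4). \tag{A1}$$

For $(z,\delta)=(z_*,0)$, the zeros of $Z$ are simple and equal to $z_*+2ik\operatorname{Im}z_*$, with $k\in\mathbb Z$. We surround them by discs of radius $b_0/100$. By Hurwitz's theorem, for $z$ near $z_*$ and $0\le\delta\le\delta_0$ with $\delta_0$ small, all zeros in $|\beta|\le2$ lie in these discs, with at most one in each. The zero in the disc $k=0$ is $z$ itself, and the discs with $k<0$ lie in the lower half-plane.

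By (A1), we may assume $\xi(z_*,\delta_0)<\xi(z_*,0)$. Choose a dyadic $y$ whose value of $\xi$ lies strictly between these two numbers. For every $z$ sufficiently close to $z_*$, the intermediate value theorem provides a $\delta\in(0,\delta_0)$ at which $\xi(z,\delta)$ takes this value. A single $y$ and bounded energies thus serve the whole neighborhood.

We may assume $|z-z_*|\le b_0/100$, so that $|z_*-z_0|\le b/50$. For a zero $z_\nu$ in the disc $k\ge1$, we put $t_\nu=2kb$. Then
$$|z_\nu-z_0-it_\nu|\le\frac{(1+2k)b}{50}+\frac b{100}\le\frac{t_\nu}{10},$$
and $\sum_\nu(b/t_\nu)^3\le\sum_k(2k)^{-3}<1$. This proves (11).

## Appendix B: Placing a zero near the real axis

We now prove Lemma 3 for all sufficiently small $b$. Replacing $H_G$ by $-H_G$ reflects the set of zeros in the imaginary axis, so we may assume $z_0=1-b+ib$.

**The clusters.** Consider Ising spins on a cylinder with $2\ell$ columns and $\ell-1$ rows. Following Brascamp and Kunz [16], we couple the top row to fixed plus spins and the bottom row to fixed alternating spins. Their exact solution (see also Eq. (38) of [17]) is
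$$\sum_\sigma e^{K\sum\sigma\sigma'}=2^{2\ell(\ell-1)}\prod_{j=1}^{\ell}\prod_{k=1}^{\ell-1}\bigl(S-e^{i\alpha_{jk}}\bigr)\bigl(S-e^{-i\alpha_{jk}}\bigr), \tag{B1}$$
where $S=\sinh2K$ and $\alpha_{jk}\in(0,\pi)$ is given by
$$2\sin^2\frac{\alpha_{jk}}2=\sin^2\frac{(2j-1)\pi}{4\ell}+\sin^2\frac{k\pi}{2\ell}.$$
The angles increase with $j$ and $k$. For fixed $j$ and $k$, we have $\ell^2\alpha_{jk}^2\to\frac{\pi^2}2[(j-\frac12)^2+k^2]$ as $\ell\to\infty$. Since $\sqrt{13/5}>1.6$, and $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we obtain for large $\ell$
$$\alpha_{jk}\ge1.6\,\alpha_{11}\ \text{ if }(j,k)\ne(1,1),\qquad\alpha_{jk}\ge\frac{j+k}{2\ell}. \tag{B2}$$

Let $P_\ell(x)=\sum_\sigma x^{n(\sigma)}$, where $n(\sigma)$ counts the bonds joining equal spins. For $x\ne0$, this polynomial equals a power of $x$ times the right-hand side of (B1), with $S=(x-x^{-1})/2$. The condition $|S|=1$ is equivalent to $|x|^2-1=\pm2\operatorname{Re}x$. All zeros of $P_\ell$ therefore lie in
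$$\Gamma=\{0\}\cup\{|x-1|=\sqrt2\}\cup\{|x+1|=\sqrt2\}.$$

To obtain two continuous parameters, we use a standard bond decoration. Each bond carries a bit $\tau\in\{1,2\}$ and has energy $-A_\tau\delta_{\sigma\sigma'}$. Averaging over the bits gives
$$Z_G(\beta)=\frac{P_\ell(x_A(\beta))}{P_\ell(1)},\qquad x_A(\beta)=\frac{e^{A_1\beta}+e^{A_2\beta}}2.$$
We fold the cylinder into an $\ell\times\ell$ square by placing columns $i$ and $2\ell+1-i$ on the same sites, and leave one row idle. Each bond bit is stored with one of the free spins at its ends. A site then holds at most ten bits, and all terms are on-site or nearest-neighbor. For $|A_1|,|A_2|\le2$, the cluster lies in $\mathcal C(2^{10},16)$.

**Location of the zeros.** Put $A^0=(0,a)$ with $a=\ln(1+2\sqrt2)<\pi/2$. For $|\beta|\le1$, the value $x=x_{A^0}(\beta)$ satisfies
$$\operatorname{Re}x>\tfrac12,\qquad|x-1|\le\tfrac12(e^a-1)=\sqrt2,$$
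with equality only at $\beta=1$. Thus $\beta=1$ is the only point of the closed unit disc which is mapped into $\Gamma$.

Near this point, define
$$u_A(\beta)=\ln\frac{x_A(\beta)-x_A(\beta)^{-1}}2.$$
This function is real for real $\beta$, with $u_{A^0}(1)=0$ and $v\equiv u_{A^0}'(1)>0$. Choose an open disc $W$ centered at $1$, and a neighborhood of $A^0$, on which $u_A$ is analytic with $|u_A|<1$ and $|u_A'/v-1|\le1/100$. For $\beta,\beta'\in W$,
$$u_A(\beta')-u_A(\beta)=v(\beta'-\beta)(1+\theta),\qquad|\theta|\le\tfrac1{100}. \tag{B3}$$
In particular, $u_A$ is injective on $W$. Applying (B3) to a conjugate pair shows that $u_A$ preserves the sign of the imaginary part.

By compactness, we can choose $R\in(1,2)$ and shrink the neighborhood of $A^0$ such that $x_A$ maps $\{|\beta|\le R\}\setminus W$ into the complement of $\Gamma$. These choices do not depend on $\ell$. Every zero of $Z_G$ in the upper half of $|\beta|\le R$ then lies in $W$ and solves $u_A(\beta)=i\alpha_{jk}$. Counting multiplicity, each pair $(j,k)$ accounts for at most one such zero.

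**Tuning the first zero.** Given $z$ near $1$ with $\operatorname{Im}z>0$, let $\ell$ be an integer nearest to $\pi\sqrt{5/8}/(v\operatorname{Im}z)$. Then $\ell\le C/b$, and $\alpha_{11}/\operatorname{Im}z\to v$ as $z\to1$. The equation $u_A(z)=i\alpha_{11}$ reads
$$\Bigl(\operatorname{Re}u_A(z),\ \frac{\operatorname{Im}u_A(z)}{\operatorname{Im}z}\Bigr)=\Bigl(0,\ \frac{\alpha_{11}}{\operatorname{Im}z}\Bigr). \tag{B4}$$
The left-hand side extends smoothly to real $z$, and equals $(u_A(1),u_A'(1))$ at $z=1$. Near $A^0$, this pair is related by a local diffeomorphism to $(x_A(1),x_A'(1))$, whose Jacobian with respect to $(A_1,A_2)$ is
$$\tfrac14(A_2-A_1)\,e^{A_1+A_2}\ne0.$$
By the implicit function theorem, (B4) has a solution for all $z$ sufficiently close to $1$, with $A\to A^0$ as $z\to1$. The corresponding cluster has a simple zero at $z$.

**The remaining zeros.** For a zero $z_\nu$ belonging to $(j,k)\ne(1,1)$, put $t_\nu=(\alpha_{jk}-\alpha_{11})/v$. If $b$ is small enough, then $\alpha_{11}/v\ge0.9\,b$, and (B2) gives $t_\nu\ge b/2$. By (B3), $|z_\nu-z-it_\nu|\le t_\nu/99$. Together with $|z-z_0|\le b/100\le t_\nu/50$, this proves the first bound in (11).

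Finally, (B2) and $\ell\le C/b$ give $t_\nu\ge3\alpha_{jk}/(8v)\ge c\,(j+k)\,b$ with a constant $c>0$. Since $\sum_{j,k\ge1}(j+k)^{-3}$ converges, the last bound in (11) follows. Combined with Appendix A, this completes the proof of Lemma 3. ∎
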